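# PAWS: Asymptotic Completeness of Sparsity Weighting and a Kraft Inequality for Gaussian Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial false discovery rate (FDR) methods often model where signals occur and ignore how their sizes vary. This article bounds the cost of that simplification in the Gaussian means model and determines how much any method can gain from spatial structure. Each distribution $Q$ on signal patterns defines a pattern-adaptive weighting and splitting (PAWS) rule. Given independent replicates with unit variances, the rule controls the FDR in finite samples under any spatial correlation.

We prove that these rules are asymptotically complete. For every procedure there is one $Q$ such that PAWS, with a vanishing fraction of extra replicates, repeats the true discoveries of that procedure, up to a vanishing fraction of the signals. This holds simultaneously for all patterns, provided that the amplitudes diverge and are polynomially comparable, the competitor's expected number of rejections is at most of the order of the number of signals, and the correlation matrix lies in a bounded list of well-conditioned candidates. An oracle inequality bounds the cost of a wrong $Q$ by a Kullback–Leibler divergence.

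For $m$ sites with independent noise and equal amplitudes, we also characterize the attainable risk profiles, integrated over signal strength. Up to $O\{(\log\log m)^2\}$, they are the code lengths per signal allowed by Kraft's inequality. The minimax price of unknown spatial structure therefore equals the minimax coding redundancy per signal, to the same accuracy.

**Keywords:** complete class; dependent tests; false discovery rate; structured multiple testing; universal coding

## 1 Introduction

### 1.1 Sparsity information in spatial multiple testing

Signals in images and maps are seldom scattered uniformly, and a testing procedure can gain power by favoring the places where they concentrate. The LAWS procedure of Cai, Sun and Xia (2022) does this in a simple way. It estimates the probability $\pi(s)$ of a signal at location $s$ and weights the $p$-value by $\pi(s)/\{1-\pi(s)\}$. All structure in the signal amplitudes is deliberately discarded. Those authors leave open how much information is lost as a result.

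Their question leads to three problems that concern the whole strategy of weighting by sparsity.

1. Can a procedure of any other kind do substantially better than the best rule built from a model for the signal locations alone?
2. How accurate must that model be?
3. Which gains in power can be had simultaneously over all patterns, and what is the price of not knowing which structure is present?

### 1.2 Challenges for an optimality theory

Optimal rules have usually been derived one model at a time: for hidden Markov chains (Sun and Cai, 2009), Gaussian random fields (Sun et al., 2015), covariate-adjusted mixtures (Cai, Sun and Wang, 2019) and the two-group model (Nie and Wu, 2023). Their data-driven versions rely on estimating the model consistently. Other procedures remain valid under a wrong working model (Lei and Fithian, 2018; Zhao and Sun, 2023), but validity says nothing about the power that a wrong model forfeits.

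Sharp minimax theory is available when the locations are unstructured. With $k$ signals among $m$ sites, the boundary lies at amplitude $\{2\log(m/k)\}^{1/2}$ (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). Under a general spatial law the optimal decision at one site involves the whole image and has no tractable form. A general theory must compare procedures without computing them.

### 1.3 The main idea in our approach

We regard a working model as a code for the data. Suppose that a competitor, using slightly less data, locates a signal that our posterior distribution treats as null. A bet on the remaining data at that site is then fair under the working model but profitable in reality. The total profit from such bets cannot exceed the excess code length of the working model, which bounds the number of such sites.

A signal of amplitude $a$ carries about $a^2/2$ nats of evidence, whereas describing its amplitude takes only $O(\log a)$ nats. This is why the locations are the only part of the signal that needs careful modeling. A fixed-point argument then turns this average-case comparison into one that holds at every pattern.

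### 1.4 Connection to existing works and our contributions

We answer the three questions for Gaussian data with large amplitudes, which is the regime of the sparse testing boundary.

* **Completeness (Theorem 2).** Every procedure that does not grossly over-reject is asymptotically matched, at all patterns at once, by a PAWS rule with slightly more data. The noise may be correlated, subject to the conditions in Section 3.2. Classical complete class theorems (Wald, 1950) need priors on the full parameter. Here only the distribution of the support is free, and every rule in the class controls the FDR.
* **Robustness (Theorem 1).** Under the same conditions, a Kullback–Leibler error of $o(a^2)$ per signal is harmless. The working model need not be consistent.
* **Exact limits (Theorem 3 and Corollary 1).** For independent noise and equal amplitudes, integrated risk profiles correspond to code lengths, with leading constant one.

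The ingredients of the procedure are known. Weights learned by sample splitting appear in Rubin, Dudoit and van der Laan (2006). The rejection step is the e-BH rule of Wang and Ramdas (2022) with compound e-values (Ignatiadis, Wang and Ramdas, 2025). Heavy-tailed amplitude priors follow Johnstone and Silverman (2004).

The closest ideas to our analysis come from information theory. Guo, Shamai and Verdú (2005) express entropy as an integral of mean squared error, and Verdú (2010) does the same for relative entropy under a wrong prior. No and Weissman (2014) relate minimax filtering regret to redundancy. We use the first identity, and Lemma 4 below is a variant of the second. Lemma 3 uses the resolvability argument of Barron (1998). Our fixed-point step resembles the construction of a neutral measure by Levin (1976).

Code lengths give order-level error bounds in structured sparse regression (Huang, Zhang and Metaxas, 2011). Sharp recovery thresholds for known planted structures are obtained by Niles-Weed and Zadik (2020), Lee et al. (2025) and Hou and Liu (2026). To our knowledge, the completeness theorem, the oracle inequality for discovery sets and the Kraft characterization of testing risk are new.

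### 1.5 Organization

Section 2 sets up the problem. Section 3 defines PAWS and gives the oracle inequality and the completeness theorem. Section 4 develops the Kraft characterization and returns to the model of LAWS. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model and Problem Formulation

Let $\mathbb S$ be a set of $m\ge16$ locations. We observe independent images

$$X_1,\dots,X_n\sim N(\mu/\sqrt n,\ \Sigma),\tag{2.1}$$

where $\mu\in\mathbb R^{\mathbb S}$ and $\Sigma$ is a positive definite correlation matrix. To avoid rounding, $n\ge4$ is a power of two. The *$z$-map* of $n'$ replicates is their sum divided by $\sqrt{n'}$. Its distribution is $N(\sqrt{n'/n}\,\mu,\Sigma)$.

The model includes a single map $z\sim N(\mu,\Sigma)$ with known $\Sigma$. Draw independent $\xi_j\sim N(0,\Sigma)$ and put $X_j=z/\sqrt n+\xi_j-\bar\xi$, as in data thinning (Neufeld et al., 2024). In that case $n$ can be as large as we wish.

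We test $H_0(s):\mu(s)=0$ for each $s\in\mathbb S$. Write

$$S=\{s:\mu(s)\ne0\},\qquad S_a=\{s:|\mu(s)|\ge a\},$$

and call $S$ the *pattern*. A procedure is a rejection set $R\subset\mathbb S$, possibly randomized. Its false discovery rate (Benjamini and Hochberg, 1995) and false negative rate are

$$\mathrm{FDR}=E\frac{|R\setminus S|}{|R|\vee1},\qquad \mathrm{FNR}=E\frac{|S\setminus R|}{|S|\vee1}.$$

We write KL for Kullback–Leibler divergence and $H$ for entropy, both in nats. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Pattern-Adaptive Weighting and Its Properties

### 3.1 The PAWS procedure

The user supplies a distribution $Q$ on subsets of $\mathbb S$ and a finite set $\mathcal V$ of correlation matrices with eigenvalues in $[1/\Lambda,\Lambda]$. For a training sample of $n'$ replicates, the *working model* is as follows.

* The pattern $A$ has probability proportional to $Q(A)e^{-|A|}$.
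* The vector $u$ has independent standard Cauchy entries on $A$ and vanishes elsewhere.
* Independently, $\Sigma'$ is uniform on $\mathcal V$.
* The replicates are independent $N(u/\sqrt{n'},\Sigma')$.

No spatial variation in the amplitudes is modeled. Let $h$ and $\phi$ be the standard Cauchy and normal densities, and put $L=(h*\phi)/\phi$ and $\omega_i=1/\{i(i+1)\}$.

**Algorithm 1** The PAWS procedure at level $\alpha\in(0,1)$

1. For $i=1,\dots,\log_2n$, hold out the last $2^{-i}n$ replicates and let $z_i$ be their $z$-map.
2. From the other replicates, compute the working posterior probability $\hat\pi_i(s)$ that $s\in A$. Put $N_i=\sum_s\hat\pi_i(s)$ and $w_i(s)=\hat\pi_i(s)/(1+N_i)$.
3. Form $W(s)=\sum_i\omega_i\,w_i(s)\,L\{z_i(s)\}$.
4. Reject the largest set $R_Q$ such that $W(s)\ge1/(\alpha|R_Q|)$ for all $s\in R_Q$.

The largest set exists because the property in Step 4 is preserved by unions.

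**Proposition 1** *For all $Q$, $\mathcal V$, $\mu$ and $\Sigma$, the rule $R_Q$ has $\mathrm{FDR}\le\alpha$.*

### 3.2 An oracle inequality

Fix $\gamma\in\{1/2,1/4,\dots,2/n\}$. Let $R$ be any procedure that uses only the first $(1-\gamma)n$ replicates. We measure what PAWS misses relative to $R$ by

$$\mathcal D_Q(\mu,\Sigma)=\sup_{a>0}\ a^2\,E_{\mu,\Sigma}\big|(R\cap S_a)\setminus R_Q\big|.$$

Thus, for every $a$, PAWS misses on average at most $\mathcal D_Q/a^2$ of the signals of size at least $a$ that $R$ finds. Define

$$K(\mu,\Sigma)=\sum_{s\in S}\big[3+\log\{\Lambda(1+\mu(s)^2)\}\big]+\log|\mathcal V|+n\min_{\Sigma'\in\mathcal V}\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Sigma')\},$$

$$B(\mu,\Sigma)=\Lambda K(\mu,\Sigma)+E_{\mu,\Sigma}|R|+|S|\log(1/\alpha).$$

The quantity $K$ is the cost of describing everything except the pattern.

**Theorem 1** *Let $(\mu,\Sigma)$ have any distribution $\Pi$, and let $\nu$ be the induced law of $S$. For every $Q$, and every $R$ as above, possibly constructed with knowledge of $\Pi$,*

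$$E_\Pi\,\mathcal D_Q(\mu,\Sigma)\le\frac{C_*}{\gamma}\big\{\Lambda\,\mathrm{KL}(\nu\|Q)+E_\Pi B(\mu,\Sigma)\big\},$$

*where $C_*$ is an absolute constant.*

No smoothness, stationarity or mixing of the signal is assumed. To read the bound asymptotically, let $k=E|S|\ge1$ and consider the following conditions.

**(A1)** $\Sigma\in\mathcal V$, and $\Lambda$, $|\mathcal V|$ and $1/\alpha$ are bounded.

**(A2)** All nonzero $|\mu(s)|$ lie in $[a,a^c]$, where $a\to\infty$ and $c$ is fixed.

**(A3)** $E|R|=O(k)$.

Under (A1)–(A3), Theorem 1 gives

$$\frac{E|(R\cap S)\setminus R_Q|}{k}=O\left\{\frac{\mathrm{KL}(\nu\|Q)/k+\log a}{\gamma a^2}\right\}.\tag{3.1}$$

If $\mathrm{KL}(\nu\|Q)=o(ka^2)$ and $n\to\infty$, we can let $\gamma\to0$ while the right side vanishes.

**Remark 1** Condition (A3) holds whenever the marginal FDR $E|R\setminus S|/E|R|$ is at most $1/2$. Some such condition is needed to exclude the rule that rejects everything. Condition (A1) can be relaxed through the last term of $K$, which allows $\mathcal V$ merely to approximate $\Sigma$.

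**Remark 2** Giving $R$ fewer replicates multiplies its amplitudes by $\sqrt{1-\gamma}$. Suppose that the amplitudes are of order $a$, that $\mathrm{KL}(\nu\|Q)=o(ka)$ and that $n/a\to\infty$. Then (3.1) vanishes for some $\gamma=o(1/a)$. PAWS then needs only an additive $o(1)$ in amplitude to match the oracle. This is the precision to which Abraham et al. (2024) locate the unstructured boundary.

### 3.3 Completeness of sparsity weighting

The next theorem involves no prior on the truth and has no divergence term for the pattern.

**Theorem 2** *For every procedure $R$ based on the first $(1-\gamma)n$ replicates, there is a distribution $Q$ on patterns such that*

$$\mathcal D_Q(\mu,\Sigma)\le\frac{C_*}{\gamma}\,B(\mu,\Sigma)\qquad\text{for all }\mu\text{ and }\Sigma.$$

*In particular, let $\gamma\asymp\sqrt{\log a}/a$ with $n\ge2/\gamma$. Uniformly over all fixed $(\mu,\Sigma)$ that satisfy (A1)–(A3) with $k=|S|$,*

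$$E_{\mu,\Sigma}|(R\cap S)\setminus R_Q|=O\big(|S|\sqrt{\log a}/a\big).$$

The competitor may exploit smooth amplitudes, signs, cluster shapes, noise correlations, or any relation between amplitude and location. A single distribution on patterns reproduces the benefit of all of these. When $a\asymp\sqrt{\log m}$, both the fraction of extra replicates and the fraction of signals lost are $O\{(\log\log m/\log m)^{1/2}\}$.

**Remark 3** In this regime, Theorem 2 shows that modeling only the sparsity structure loses asymptotically nothing. It does not assert that the kernel weights of LAWS are optimal. The distribution $Q$ may need to describe dependence between signal locations as well as their marginal frequencies.

## 4 The Limits of Spatial Multiple Testing

Throughout this section $\Sigma=I$ and $\mathcal V=\{I\}$, with $\Lambda=1$.

### 4.1 A Kraft inequality

For a nonempty pattern $S$, let $\mu=\sqrt{2t}\,\mathbf 1_S$, so that each signal carries $t$ nats of evidence. Put $T=4\log m$ and define the *threshold profile* of a procedure $R$ by

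$$\tau_R(S)=\int_0^T\{\mathrm{FDR}_R(t,S)+\mathrm{FNR}_R(t,S)\}\,dt.$$

If the risk drops from one to zero at amplitude $a$, then $\tau_R(S)=a^2/2$. If parts of $S$ are found at different strengths, $\tau_R(S)$ averages their thresholds. The Bonferroni boundary corresponds to $\log m$ and the unstructured sparse boundary to $\log(m/k)$. A spatial method tries to do better on the patterns that it favors. Write $\varepsilon_m=(\log\log m)^2$.

**Theorem 3**

*(a) For every $1\le k\le m$ and every procedure $R$, even one that is told $k$ and $t$,*

$$\sum_{S:\,|S|=k}\exp\{-k\,\tau_R(S)\}\le e^2.$$

*(b) Let $n\ge4\log m$ and $1/\log m\le\alpha<1$. For every $Q$ and every nonempty $S$,*

$$\int_0^T\mathrm{FNR}_{R_Q}(t,S)\,dt\le\frac1{|S|}\log\frac1{Q(S)}+C\varepsilon_m .$$

*When $\alpha=1/\log m$, the same bound holds for $\tau_{R_Q}(S)$.*

Part (a) says that the numbers $k\tau_R(S)+2$ satisfy Kraft's inequality. Every testing procedure is therefore a code for patterns. Part (b) says that every code is realized by an FDR-controlling procedure that knows neither $k$ nor $t$. Both sides use all $n$ replicates.

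The error $\varepsilon_m$ is much smaller than $\sqrt{\log m}$, which is the width in $t$ of the transition at the polynomially sparse boundary.

### 4.2 The price of adaptation

For a law $\nu$ on patterns of size $k$, let $\tau^*(\nu)=\inf_RE_\nu\tau_R(S)$ be the performance of an oracle that knows $\nu$. For a class $\mathcal N$ of such laws, the minimax redundancy of universal coding is

$$\mathrm{Red}(\mathcal N)=\inf_Q\sup_{\nu\in\mathcal N}\mathrm{KL}(\nu\|Q).$$

**Corollary 1** *Let $n\ge4\log m$. For all $k$, $\nu$ and $\mathcal N$,*

$$\Big|\tau^*(\nu)-\frac{H(\nu)}k\Big|\le C\varepsilon_m,\qquad
\Big|\inf_R\sup_{\nu\in\mathcal N}\{E_\nu\tau_R(S)-\tau^*(\nu)\}-\frac{\mathrm{Red}(\mathcal N)}k\Big|\le C\varepsilon_m .$$

*The upper bounds are attained by PAWS rules at level $1/\log m$.*

Hence one procedure can match all the oracles in $\mathcal N$ to within $o(\log m)$ if and only if $\mathrm{Red}(\mathcal N)=o(k\log m)$.

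As an example, divide the domain into $M$ equal cells. Let $J$ unknown cells each contain $j$ uniformly placed signals, and let the other cells be empty. The oracle knows the active cells, and so knows $\pi(s)$. The $\binom MJ$ laws have disjoint supports, which gives $\mathrm{Red}=\log\binom MJ$. The price of not knowing $\pi(s)$ is therefore

$$j^{-1}\log(M/J)+O(\varepsilon_m).$$

If $M/J$ is a positive power of $m$, the oracle can be matched to first order exactly when $j\to\infty$.

### 4.3 A data-driven procedure for the local sparsity model

We now give an explicit rule for the mixture model that motivates LAWS. The $\mu(s)$ are independent with $P\{\mu(s)\ne0\}=\pi(s)$, and the non-null law may vary arbitrarily with $s$. Put $k=\sum_s\pi(s)$.

Let $m=2^D$ and fix a recursive bisection of the lattice into cells. Define $Q_0$ in the manner of context-tree weighting (Willems, Shtarkov and Tjalkens, 1995).

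1. Starting from $\mathbb S$, bisect each non-singleton cell with probability $1/2$.
2. Give each final cell an independent uniform level from $\{2^{-1},\dots,2^{-D}\}$.
3. Include each site independently, with probability equal to the level of its cell.

The weights are easy to compute. For a training $z$-map $x$ and a cell $v$, let $F_v$ be the average over levels $p$ of $\prod_{s\in v}[1-p+pL\{x(s)\}/e]$. Set $Z_v=F_v$ for singletons, and $Z_v=(F_v+Z_{v'}Z_{v''})/2$ for a cell with halves $v'$ and $v''$. Then $\hat\pi(s)=\partial\log Z_{\mathbb S}/\partial\log L\{x(s)\}$. One upward and one downward pass take $O(m\log m)$ operations per split.

For a partition $\mathcal P$ into cells, let $\bar\pi(s)$ be the average of $\pi$ over the cell containing $s$. Define

$$\Gamma(\pi)=\frac1k\min_{\mathcal P}\Big\{|\mathcal P|\log(4D)+\sum_s\pi(s)\log\frac{\pi(s)}{\bar\pi(s)}\Big\}.$$

**Corollary 2** *In this model, suppose that $k\ge1$, that all nonzero $|\mu(s)|$ lie in $[a,ca]$ with $a\ge3$, and that $n\ge4a^2$. Let $R$ be any procedure with $E|R|\le2k$. It may use all $n$ replicates and know the model. Then*

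$$E|R_{Q_0}\cap S|\ \ge\ E|R\cap S|-C_c\,k\left\{\frac{\Gamma(\pi)+\log(a/\alpha)}{a}\right\}^{1/2},$$

*where $C_c$ depends only on $c$.*

The comparison includes the conditional local FDR oracle of Cai et al. (2019) at any marginal FDR level up to $1/2$. That oracle knows $\pi(s)$ and every non-null density.

For instance, let $\pi(s)=m^{-\beta(s)}$ on a regular grid in $[0,1]^d$, with $\beta$ a fixed Lipschitz function, and bisect the coordinates in turn. Cells with side of order $1/\log m$ give $\Gamma(\pi)=O(1)$ once $k\ge(\log m)^{d+1}$. For fixed $\alpha$ and $a\asymp\sqrt{\log m}$, the loss of power is $O\{(\log\log m)^{1/2}(\log m)^{-1/4}\}$.

## 5 Discussions

For large Gaussian signals, designing a spatial testing procedure reduces to compressing the set of signal locations. Any good code for patterns gives a valid and nearly optimal rule. Several codes can be mixed at a total cost equal to the logarithm of their number.

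The results have limits. The power bounds are uninformative for bounded amplitudes, where amplitude modeling may matter. The distribution in Theorem 2 is obtained nonconstructively, and the posterior for a general $Q$ can be hard to compute. Theorem 3 is proved only for independent noise and equal amplitudes. We have not optimized constants or studied numerical performance, and we do not claim that $\varepsilon_m$ is the smallest possible error.

# Appendix

Section A proves the main results from four lemmas, which are proved in Section B.

## A Proofs of Main Results

**Lemma 1** *There is an absolute constant $c_0>0$ with $L(x)\ge c_0e^{x^2/4}$. Moreover, $(\log L)'(x)=x+r(x)$, where $|r(x)|\le C/(1+|x|)$.*

The second lemma shows that signals with a non-negligible posterior probability are rejected.

**Lemma 2** *Fix $(\mu,\Sigma)$, a split $i$, $a>0$ and $\eta\in(0,1)$. Put $b^2=2^{-i}a^2$ and $\mathcal C=\{s\in S_a:\hat\pi_i(s)\ge\eta\}$. Then*

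$$E|\mathcal C\setminus R_Q|\le|S_a|\,e^{-b^2/8}+\frac{C\,e^{-b^2/16}}{\alpha\,\omega_i\,\eta^2}\,EN_i .$$

For the third lemma, fix a split $i$ with training data $Y$. Let $\mathcal Q$ be the unnormalized working prior on $\vartheta=(A,u,\Sigma')$, which gives mass $Q(A)e^{-|A|}$ to $A$. Its total mass is at most one. Let $\langle\cdot\rangle$ denote the working posterior mean given $Y$.

**Lemma 3** *Let $(\mu,\Sigma)\sim\Pi$ and put $\Delta=\mathrm{KL}(\nu\|Q)+E_\Pi K(\mu,\Sigma)$. If $\psi(\vartheta,Y)$ is bounded below and $\int E_\vartheta e^{\psi}\,d\mathcal Q\le1$, then $E\langle\psi\rangle\le\Delta$ under the true law of $Y$. In particular, $EN_i\le\Delta$.*

When $\mathcal V=\{I\}$, every split uses the same function of its training $z$-map $x$. Namely, $\hat\pi_i(s)=q_s(x)$, where

$$q_s(x)=\frac1{Z(x)}\sum_{A\ni s}Q(A)e^{-|A|}\prod_{j\in A}L(x_j),\qquad Z(x)=\sum_AQ(A)e^{-|A|}\prod_{j\in A}L(x_j).$$

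**Lemma 4** *Let $\xi\sim N(0,I)$ and $f(t)=\sum_{s\in S}E\{1-q_s(\sqrt{2t}\,\mathbf 1_S+\xi)\}^2$. Then*

$$\int_0^Tf(t)\,dt\le\log\frac1{Q(S)}+C|S|\log T.$$

### A.1 Proof of Proposition 1

For a null site $s$, the variable $z_i(s)$ is standard normal and independent of $w_i(s)$. Hence $E[w_i(s)L\{z_i(s)\}]=Ew_i(s)$. Since $\sum_sw_i(s)\le1$ and $\sum_i\omega_i\le1$, we get $\sum_{s\notin S}EW(s)\le1$.

Step 4 of the algorithm gives $\mathbf 1\{s\in R_Q\}/(|R_Q|\vee1)\le\alpha W(s)$. Sum over the null sites and take expectations. ∎

### A.2 Proof of Theorem 1

Take the split $i$ with $2^{-i}=\gamma/2$. Its training sample consists of the replicates used by $R$ and $\gamma n/2$ further replicates. Let $V$ be the $z$-map of these further replicates, and put

$$U=\sum_{s\in R}\{1-\hat\pi_i(s)\}V(s)^2 .$$

*Step 1: a bound on $EU$.* Condition on any auxiliary randomization of $R$, and set

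$$\psi=\frac1{4\Lambda}\sum_{s\in R\setminus A}\{V(s)^2-2\}.$$

Under a working parameter $\vartheta=(A,u,\Sigma')$, the vector $V$ is independent of $R$ and has mean zero outside $A$. Given $R$, let $\lambda_j$ be the eigenvalues of the restriction of $\Sigma'$ to $R\setminus A$. They are at most $\Lambda$ and sum to $|R\setminus A|$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,

$$E_\vartheta(e^\psi\mid R)=e^{-|R\setminus A|/(2\Lambda)}\prod_j\Big(1-\frac{\lambda_j}{2\Lambda}\Big)^{-1/2}\le1 .$$

Both $R$ and $V$ are functions of the training data. Hence $4\Lambda\langle\psi\rangle=\sum_{s\in R}\{1-\hat\pi_i(s)\}\{V(s)^2-2\}\ge U-2|R|$. Lemma 3 gives, under $\Pi$,

$$EU\le4\Lambda\Delta+2E|R|.\tag{A.1}$$

*Step 2: a bound at a fixed parameter.* Fix $(\mu,\Sigma)$ and $a>0$, and put $b^2=\gamma a^2/2$. We claim that

$$b^2E|(R\cap S_a)\setminus R_Q|\le8EU+C\{EN_i+K(\mu,\Sigma)+|S|\log(1/\alpha)\}.\tag{A.2}$$

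Suppose first that $b^2\ge32\log\{1/(\alpha\omega_i)\}$. Each site of $(R\cap S_a)\setminus R_Q$ falls into at least one of three classes.

* $|V(s)|<b/2$. Since $|EV(s)|\ge b$, the expected number of these sites is at most $|S|e^{-b^2/8}$.
* $|V(s)|\ge b/2$ and $\hat\pi_i(s)<1/2$. Each such site contributes at least $b^2/8$ to $U$, so there are at most $8U/b^2$ of them.
* $\hat\pi_i(s)\ge1/2$. By Lemma 2 with $\eta=1/2$, their expected number is at most $|S|e^{-b^2/8}+Ce^{-b^2/32}EN_i$.

Since $b^2e^{-b^2/32}$ is bounded and $|S|\le K$, inequality (A.2) follows.

Now suppose that $b^2<32\log\{1/(\alpha\omega_i)\}$. The left side of (A.2) is at most $b^2|S_a|$. If $b\le1$, this is at most $K$. If $b>1$, then $2^i<a^2$, so $1/\omega_i\le4^i<a^4$. Therefore

$$b^2|S_a|\le32|S|\log(1/\alpha)+64|S_a|\log(1+a^2)\le32|S|\log(1/\alpha)+64K .$$

This proves (A.2).

*Step 3.* The right side of (A.2) does not involve $a$. Taking the supremum over $a$ shows that it bounds $\gamma\mathcal D_Q(\mu,\Sigma)/2$. Average over $\Pi$, and use (A.1), $EN_i\le\Delta$ and $\Lambda\ge1$. ∎

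### A.3 Proof of Theorem 2

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It concerns closed subsets $\mathcal F_A$ of the simplex of distributions on a finite set, one for each element $A$. If every $Q$ belongs to some $\mathcal F_A$ with $Q(A)>0$, then the sets $\mathcal F_A$ have a common point.

For $A\subset\mathbb S$, define

$$\mathcal F_A=\big\{Q:\ \mathcal D_Q(\mu,\Sigma)\le C_*B(\mu,\Sigma)/\gamma\ \text{ for all }\Sigma\text{ and all }\mu\text{ with support }A\big\}.$$

*The sets are closed.* Fix the data. Each $\hat\pi_i(s)$ is a ratio of linear functions of $Q$, with a denominator that is positive on the whole simplex. So $W(s)$ is continuous in $Q$, and

$$\{Q:s\in R_Q\}=\bigcup_{G\ni s}\Big\{Q:\min_{j\in G}W(j)\ge\frac1{\alpha|G|}\Big\}$$

is closed. Thus $\mathbf 1\{s\notin R_Q\}$ is lower semicontinuous in $Q$. By Fatou's lemma, so is $E_{\mu,\Sigma}|(R\cap S_a)\setminus R_Q|$, and therefore so is the supremum $\mathcal D_Q(\mu,\Sigma)$. Since $B$ does not depend on $Q$, the set $\mathcal F_A$ is an intersection of closed sets.

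*The covering condition holds.* Suppose that some $Q$ lies in no $\mathcal F_A$ with $Q(A)>0$. For each such $A$, choose $(\mu_A,\Sigma_A)$ with support $A$ that violates the defining inequality. Let $\Pi$ put mass $Q(A)$ on $(\mu_A,\Sigma_A)$. Then $\nu=Q$, so $\mathrm{KL}(\nu\|Q)=0$, while $E_\Pi\mathcal D_Q>C_*E_\Pi B/\gamma$. This contradicts Theorem 1.

A common point of the sets $\mathcal F_A$ is the required $Q$. The last assertion of the theorem follows because $B=O(|S|\log a)$ under (A1)–(A3). ∎

### A.4 Proof of Theorem 3

*Part (a).* Let $S\sim\nu$, for any law $\nu$ on patterns of size $k$. At a given $t$, let $p_s$ be the true posterior probability that $s\in S$. Then $\sum_sp_s=k$. Put $\mathrm{mmse}(t)=E\sum_sp_s(1-p_s)$.

If $R$ is nonempty, let $x=\sum_{s\in R}p_s/|R|$ and $y=\sum_{s\in R}p_s/k$. Both lie in $[0,1]$. The posterior mean of the sum of the false discovery and false negative proportions is

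$$2-x-y\ \ge\ 1-xy\ \ge\ 1-\frac1k\sum_sp_s^2=\frac1k\sum_sp_s(1-p_s).$$

The first inequality is $(1-x)(1-y)\ge0$, and the second is Cauchy–Schwarz. If $R$ is empty, the loss is one and the same lower bound holds. Therefore

$$\int_0^T\mathrm{mmse}(t)\,dt\le k\,E_\nu\tau_R(S).\tag{A.3}$$

The full $z$-map $\sqrt{2t}\,\mathbf 1_S+\xi$ is sufficient. The identity of Guo et al. (2005) states that its mutual information with $S$ has derivative $\mathrm{mmse}(t)$ in $t$. That information is zero at $t=0$ and tends to $H(\nu)$ as $t\to\infty$. So $H(\nu)=\int_0^\infty\mathrm{mmse}(t)\,dt$.

Thresholding each coordinate at $\sqrt{t/2}$ shows that $\mathrm{mmse}(t)\le(m/2)e^{-t/4}$. The integral of this bound over $[T,\infty)$ equals $2$. With (A.3), we obtain

$$H(\nu)\le k\,E_\nu\tau_R(S)+2.$$

Now take $\nu(S)=e^{-k\tau_R(S)}/\zeta$, where $\zeta$ is the sum in the theorem. Then $H(\nu)=kE_\nu\tau_R(S)+\log\zeta$, so $\log\zeta\le2$.

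*Part (b).* Put $k=|S|$ and $\ell=\log\{1/Q(S)\}$. We may assume that $\ell\le kT$, since otherwise the claim is trivial. Note that $T>11$. Let $t_0=56\log T$ and

$$J_i=[2^it_0,\,2^{i+1}t_0)\cap[0,T],\qquad i\ge1.$$

If $J_i$ is nonempty, then $2^i\le T\le n$. Hence split $i$ is available, $1/\omega_i\le T^2$, and at most $\log_2T$ of these intervals are nonempty.

Fix $t\in J_i$. Lemma 3, with $\Pi$ a point mass, gives

$$EN_i\le\ell+k\{3+\log(1+2T)\}\le2kT.$$

Apply Lemma 2 with $a=\sqrt{2t}$ and $\eta=1/T$. Here $b^2\ge2t_0$ and $1/\alpha\le T$, so

$$E|\mathcal C\setminus R_Q|\le ke^{-t_0/4}+CkT^6e^{-t_0/8}\le Ck/T.$$

Next, $|S\setminus\mathcal C|\le(1-\eta)^{-2}\sum_{s\in S}\{1-\hat\pi_i(s)\}^2$. The training $z$-map carries evidence $(1-2^{-i})t$ per signal, and $f\le k$. Therefore

$$k\,\mathrm{FNR}_{R_Q}(t,S)\le f\{(1-2^{-i})t\}+Ck/T .$$

Write $f=(1-2^{-i})f+2^{-i}f$ and change variables in the first term. Since $J_i$ has length at most $2^it_0$,

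$$\int_{J_i}f\{(1-2^{-i})t\}\,dt\le\int_{(1-2^{-i})J_i}f(t)\,dt+kt_0 .$$

The intervals $(1-2^{-i})J_i$ are disjoint subsets of $[0,T]$. The range $t<2t_0$ contributes at most $2kt_0$. Summing and applying Lemma 4,

$$k\int_0^T\mathrm{FNR}_{R_Q}(t,S)\,dt\le\ell+Ck\log T+kt_0(2+\log_2T)\le\ell+Ck\varepsilon_m .$$

When $\alpha=1/\log m$, Proposition 1 bounds the integrated FDR by $\alpha T=4$. ∎

### A.5 Proof of Corollary 1

Given $R$, let $Q_R(S)$ be proportional to $e^{-k\tau_R(S)}$ on patterns of size $k$. Theorem 3(a) gives $k\tau_R(S)\ge\log\{1/Q_R(S)\}-2$. Hence, for every $\nu$,

$$kE_\nu\tau_R\ge H(\nu)+\mathrm{KL}(\nu\|Q_R)-2 .$$

Theorem 3(b) gives, for every $Q$ and $\nu$,

$$kE_\nu\tau_{R_Q}\le H(\nu)+\mathrm{KL}(\nu\|Q)+Ck\varepsilon_m .$$

The first claim follows from $\mathrm{KL}\ge0$ and the choice $Q=\nu$. For the second, subtract $k\tau^*(\nu)$ from both inequalities and use the first claim. Then take the supremum over $\nu$, followed by the infimum over $R$ or $Q$. ∎

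### A.6 Proof of Corollary 2

Fix a partition $\mathcal P$. In each cell let $p(s)$ be the largest level not exceeding $\max\{\bar\pi(s),1/m\}$. Then $\bar\pi/2\le p\le\bar\pi+1/m$ and $p\le1/2$.

The construction of $Q_0$ selects this partition and these levels with probability at least $(4D)^{-|\mathcal P|}$. The divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}(p)$ is at most $\pi\log(\pi/\bar\pi)+\pi\log2+2p$. Summing over sites and minimizing over $\mathcal P$,

$$\mathrm{KL}(\nu\|Q_0)\le k\{\Gamma(\pi)+5\}.$$

Put $\rho=\Gamma(\pi)+\log(a/\alpha)$, so that $\rho>1$. If $\rho\ge a$, the claim is trivial. Otherwise choose a power of two $\gamma$ with $\frac12\sqrt{\rho/a^3}<\gamma\le\sqrt{\rho/a^3}$. The assumptions give $2/n\le\gamma\le1/2$.

Let $z$ be the full $z$-map and put $\delta_s(x)=P\{s\in R\mid z(s)=x\}$. The data at other sites and the centered replicates at $s$ are jointly independent of $\{\mu(s),z(s)\}$. Hence $P\{s\in R\mid z(s),\mu(s)\}=\delta_s\{z(s)\}$.

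Let $z'$ be the $z$-map of the first $(1-\gamma)n$ replicates, and let $R'$ include each $s$ with probability $\delta_s\{z'(s)\}$. Null sites are rejected with the same probability by $R'$ as by $R$, so $E|R'|\le3k$. At a signal, the total variation distance between the conditional laws of $z(s)$ and $z'(s)$ is at most $\gamma ca$. Thus $E|R'\cap S|\ge E|R\cap S|-\gamma cak$.

Theorem 1 applied to $R'$ gives $E|(R'\cap S)\setminus R_{Q_0}|\le C_ck\rho/(\gamma a^2)$. With our choice of $\gamma$, both losses are at most $C_ck\sqrt{\rho/a}$. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $g(x)=(h*\phi)(x)=Eh(x-\xi)$ with $\xi\sim N(0,1)$. Restricting to $|\xi|\le1$ shows that $(1+x^2)g(x)$ is bounded below by a positive constant. This gives the lower bound on $L=g/\phi$.

Next, $|h'(x)|\le C(1+|x|)^{-3}$ and

$$1+|x|\le(1+|x\pm\xi|)(1+|\xi|).\tag{B.1}$$

Hence $|g'(x)|\le C(1+|x|)^{-3}$, and $r=g'/g$ satisfies the stated bound. ∎

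### B.2 Proof of Lemma 2

Let $G=\{s\in\mathcal C:|z_i(s)|\ge b/2\}$. For $s\in S_a$ we have $|Ez_i(s)|\ge b$, so $E|\mathcal C\setminus G|\le|S_a|e^{-b^2/8}$.

If $G$ is nonempty, then $N_i\ge\eta$ and so $1+N_i\le2N_i/\eta$. By Lemma 1, every $s\in G$ satisfies

$$W(s)\ge W_0:=\frac{c_0\,\omega_i\,\eta^2e^{b^2/16}}{2N_i}.$$

If $|G|\ge1/(\alpha W_0)$, then $G$ has the property in Step 4 of the algorithm, and $G\subset R_Q$. In either case $|G\setminus R_Q|\le1/(\alpha W_0)$. Taking expectations completes the proof. ∎

### B.3 Proof of Lemma 3

We may assume that $\Delta<\infty$. Let $p$ be the true marginal density of $Y$, and put $q=\int p_\vartheta\,d\mathcal Q$. By Jensen's inequality,

$$\langle\psi\rangle\le\log\langle e^\psi\rangle=\log\frac{\int p_\vartheta(Y)e^{\psi}\,d\mathcal Q}{p(Y)}+\log\frac{p(Y)}{q(Y)} .$$

The first ratio on the right has mean at most one, so its logarithm has mean at most zero. It remains to show that $\int p\log(p/q)\le\Delta$.

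Write $q=\sum_AQ(A)q_A$, where $q_A$ is $e^{-|A|}$ times the working density of $Y$ given $A$. The log-sum inequality and convexity give

$$\int p\log\frac pq\le\mathrm{KL}(\nu\|Q)+E_\Pi\int p_{\mu,\Sigma}\log\frac{p_{\mu,\Sigma}}{q_S}.\tag{B.2}$$

Fix $(\mu,\Sigma)$. Let $\Sigma'$ attain the minimum in $K$, and let $u_0=\sqrt{n'/n}\,\mu$, where $n'$ is the size of the training sample. Let $\chi$ be the uniform density on the cube in $\mathbb R^S$ with center $u_0$ and half-width $\Lambda^{-1/2}$. Keep only the term $\Sigma'$ and this cube in the mixture $q_S$. Jensen's inequality gives

$$\log q_S\ge-|S|-\log|\mathcal V|+\int\chi(u)\log\frac{p_{(S,u,\Sigma')}\prod_{s\in S}h(u_s)}{\chi(u)}\,du .$$

The Gaussian divergence satisfies

$$\mathrm{KL}(p_{\mu,\Sigma}\|p_{(S,u,\Sigma')})\le n\,\mathrm{KL}\{N(0,\Sigma)\|N(0,\Sigma')\}+\tfrac12\Lambda\|u-u_0\|^2,$$

and the last term has mean $|S|/6$ under $\chi$. On the cube, $|u_s|\le|\mu(s)|+1$, so $1/h(u_s)\le10\{1+\mu(s)^2\}$. It follows that

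$$\frac{\chi(u)}{\prod_{s\in S}h(u_s)}\le\prod_{s\in S}5\sqrt\Lambda\,\{1+\mu(s)^2\}.$$

Since $1+1/6+\log5<3$, the last integral in (B.2) is at most $K(\mu,\Sigma)$. This proves the first claim.

For the second, take $\psi=|A|$. Then $\int e^\psi d\mathcal Q=1$ and $\langle\psi\rangle=N_i$. ∎

### B.4 Proof of Lemma 4

Assume that $Q(S)>0$. Put $k=|S|$, $x=a\mathbf 1_S+\xi$ and $\lambda=(\log L)'$. Let

$$F(a)=E\Big\{\log Z(x)-\log Q(S)+k-\sum_{s\in S}\log L(x_s)\Big\}.$$

This is the expected negative log posterior probability of $S$, so $F\ge0$. Since $EZ(\xi)\le1$ and $L\ge c_0$, we have $F(0)\le\log\{1/Q(S)\}+Ck$.

Direct differentiation gives

$$\partial_s\log Z=q_s\lambda(x_s),\qquad\partial_sq_s=q_s(1-q_s)\lambda(x_s).$$

The bound $|\lambda(y)|\le|y|+C$ justifies differentiating under the expectation and integrating by parts. Thus

$$-F'(a)=\sum_{s\in S}E\{(1-q_s)\lambda(x_s)\}.$$

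For $s\in S$ we have $\lambda(x_s)=a+\xi_s+r(x_s)$. Gaussian integration by parts gives $E\{(1-q_s)\xi_s\}=-E\{q_s(1-q_s)\lambda(x_s)\}$. Combining these two facts,

$$E\{(1-q_s)\lambda(x_s)\}=aE(1-q_s)^2+E\{(1-q_s)^2r(x_s)\}-E\{q_s(1-q_s)\xi_s\}.\tag{B.3}$$

By Lemma 1 and (B.1), $E|r(x_s)|\le C/(1+a)$.

For the last term of (B.3), choose an absolute constant $a_0\ge1$ with $\lambda(y)\ge y/2$ for all $y\ge a_0$. Let $a\ge a_0$ and condition on the coordinates other than $s$. On $\{\xi_s>0\}$ we have $q_s(1-q_s)\le(2/a)\partial_sq_s$. Since $0\le q_s\le1$,

$$E\{q_s(1-q_s)\xi_s\}\le\frac2a\,\sup_{y>0}\{y\phi(y)\}\ E\int_a^\infty\partial_sq_s\,dx_s\le\frac1a .$$

For $a<a_0$ the same term is at most one. Summing (B.3) over $S$ therefore gives

$$-F'(a)\ge a\,f(a^2/2)-\frac{Ck}{1+a}.$$

Integrate over $0\le a\le\sqrt{2T}$ and use $F(\sqrt{2T})\ge0$. This yields

$$\int_0^Tf(t)\,dt\le F(0)+Ck\log(1+\sqrt{2T})\le\log\frac1{Q(S)}+Ck\log T.\qquad∎$$
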